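# LONG-RUN VALUES AND TYPICAL TURNPIKES FOR ZERO-SUM DIFFERENTIAL GAMES WITH SEPARATED CONTROLLABLE DYNAMICS

Claude

*Autonomous unpublished manuscript*

We study zero-sum differential games in which each player steers his own state in a compact set and can reach any of its points in bounded time. One of the players must be able to slow down. The running cost is continuous and additive across the two velocities, and no convexity or saddle point is assumed. We prove that, outside one countable set of ratios of the players' speeds, every such cost has a uniform long-run value independent of the initial state. For these ratios, almost every perturbation of any cost has a unique turnpike: a distribution of states which each player can impose on all nearly best replies by a nearly optimal strategy. At an exceptional ratio the long-run value may fail to exist, even for smooth data.

## 1. Introduction

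Turnpike theory asks when a long optimization problem forgets its initial state and its horizon. For discrete-time zero-sum games in which each player chooses his own path, Zaslavski [18] showed that a generic convex-concave cost has this property. His argument rests on a saddle point of the static game, at which both players can rest. In this paper we ask what remains true, in continuous time, when there is no such point and the players may have to chase each other forever.

Let $X\subset\mathbb R^{m_1}$, $Y\subset\mathbb R^{m_2}$, $F\subset X\times\mathbb R^{m_1}$ and $G\subset Y\times\mathbb R^{m_2}$ be nonempty compact sets. Fix a *speed ratio* $\gamma>0$. The *motions* of the first and second player are the Lipschitz curves satisfying, respectively,

$$(x(t),\dot x(t))\in F,\qquad (y(t),\gamma^{-1}\dot y(t))\in G\qquad\text{for a.e. }t. \tag{1.1}$$

We suppose that a motion defined on $[0,\infty)$ starts at every state. We also make two assumptions throughout.

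**(A1)** There is $D>0$ such that, for $\gamma=1$, each player can pass from any of his states to any other in time at most $D$.

**(A2)** If $(x,v)\in F$ and $s\in[0,1]$, then $(x,sv)\in F$.

The dynamics need not be regular or reversible. Examples are motion with bounded speed on compact connected Riemannian or sub-Riemannian manifolds, and on finite connected networks. The game of a pedestrian against a car on a torus is another.

Let $\mathfrak M$ be the space of functions

$$f(x,v,y,w)=f_1(x,v,y)+f_2(x,y,w)$$

on $F\times G$, with $f_1,f_2$ continuous. It carries the supremum norm and contains $C(X\times Y)$. The first player minimizes, and the second maximizes,

$$J_T(f)=\int_0^T f\big(x,\dot x,y,\gamma^{-1}\dot y\big)\,dt. \tag{1.2}$$

The players observe each other; their strategies are defined in Section 3. The game has a value $V_T(x,y)$ at every initial state.

**Definition 1.1.** The pair $(f,\gamma)$ is *ergodic* if $V_T/T$ converges uniformly on $X\times Y$, as $T\to\infty$, to a constant $\mu=\mu(f,\gamma)$.

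Ergodicity underlies the homogenization and singular perturbation theory of games [2, 7]. Alvarez and Bardi [1, 2] proved it when one player controls the whole state, and for separated controllable dynamics when the cost has a saddle point. Without a saddle point it can fail, for example in pursuit on a torus with equal speeds [3]. Cardaliaguet [5] obtained it under a nonresonance condition when the whole state lies in the two-dimensional torus and the Hamiltonian is a function of the gradient plus a potential. Hochart [8] gave a criterion in terms of the sets which each player can keep invariant.

Our first result is that (A1) and (A2) suffice for all but countably many $\gamma$, in every dimension and for all costs at once.

We next describe the turnpike. In general it has to be a distribution of states, as in the theory of Markov games [10]. Let $\nu_T$ be the distribution of $(x(t),y(t))$ for $t$ uniform in $[0,T]$, and write $\nu(g)=\int g\,d\nu$. Let $\mathcal L$ be the set of $1$-Lipschitz functions on $X\times Y$ bounded in modulus by $1$. Weak convergence of probability measures is metrized by

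$$\rho(\nu,m)=\sup\{\nu(g)-m(g):g\in\mathcal L\}.$$

**Definition 1.2.** Let $(f,\gamma)$ be ergodic. A probability measure $m$ on $X\times Y$ is a *turnpike* if, for each $\epsilon>0$ and all sufficiently small $\delta>0$, there is $T_0$ with the following property. From every initial state, the first player has a strategy which guarantees

$$T^{-1}J_T(f)\le\mu-\delta\big(\rho(\nu_T,m)-\epsilon\big)\quad\text{for all }T\ge T_0, \tag{1.3}$$

and the second player has a strategy which guarantees

$$T^{-1}J_T(f)\ge\mu+\delta\big(\rho(\nu_T,m)-\epsilon\big)\quad\text{for all }T\ge T_0. \tag{1.4}$$

These strategies are optimal up to $\delta\epsilon$ per unit time. Any reply to either of them whose average cost is within $\delta\epsilon$ of $\mu$ satisfies $\rho(\nu_T,m)\le2\epsilon$.

To compare with [18], suppose that both players can stand still and that $f\in C(X\times Y)$. If $f$ has a strict saddle point, the turnpike is the Dirac mass there. In general one cannot ask that *all* long-run equilibria have the same distribution. The players could agree to rest at any state where $f=\mu$, and return to optimal play after a deviation.

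Our second result gives a unique turnpike for almost every cost, in the measure-theoretic sense of [9]. It needs neither the linear-quadratic structure of [16] nor the monotonicity of [6]. It does not contain the theorems of [18], which concern discrete time and Baire category.

The main step compares two games with slightly different speeds. A player imitates an imaginary copy of himself who starts at the most favorable state, and uses his surplus of speed to catch up with that copy. Thus the worst initial state for one ratio is as good as the best initial state for any less favorable ratio.

Several classical ideas enter the proofs. Playing alongside an imaginary motion goes back to Krasovskii and Subbotin [11]. Obtaining estimates from monotonicity in a parameter is familiar from Struwe [15]. The turnpike is the derivative of $\mu$ with respect to the cost, as in Mañé's one-player theory [12]. It is enforced by Blackwell's approachability argument [4], which was adapted to games with a state in [14].

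## 2. Main results

Denote by $\Gamma$ the set of $\gamma>0$ for which $(f,\gamma)$ is not ergodic for some $f\in\mathfrak M$. This set depends only on the dynamics.

**THEOREM 2.1.** *Assume (A1) and (A2).*

(1) *The set $\Gamma$ is at most countable.*

(2) *For $\gamma\notin\Gamma$ and $f\in\mathfrak M$, the number $\mu$ is a uniform value. That is, for each $\epsilon>0$ there is $T_0$ such that, from every initial state, the first player can guarantee $J_T\le(\mu+\epsilon)T$ for all $T\ge T_0$, and the second can guarantee $J_T\ge(\mu-\epsilon)T$ for all $T\ge T_0$.*

(3) *Let $f\in\mathfrak M$ be Lipschitz, or independent of $v$. For almost every $\gamma$ there is $C$ such that*

$$\sup_{X\times Y}|V_T-\mu T|\le C\sqrt T,\qquad T\ge1.$$

Fix functions $g_n\in C(X\times Y)$ with dense linear span and $\sum_n\|g_n\|<\infty$. They may be arbitrarily small polynomials. Give $[-1,1]^{\mathbb N}$ the product of the uniform distributions.

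**THEOREM 2.2.** *Assume (A1) and (A2), and let $\gamma\notin\Gamma$ and $f\in\mathfrak M$. For almost every $\xi\in[-1,1]^{\mathbb N}$, the cost $h=f+\sum_n\xi_ng_n$ has the following properties.*

(1) *It has a unique turnpike $m$.*

(2) *From each initial state the players have strategies which guarantee $\limsup J_T/T\le\mu(h,\gamma)$ and $\liminf J_T/T\ge\mu(h,\gamma)$, respectively, and whose joint play satisfies $\nu_T\to m$. If one player deviates so that $\nu_T\not\to m$, then his loss on $[0,T]$ relative to that play has upper limit $+\infty$.*

The next two theorems concern the exceptional ratios. The first shows that there are none for simple motion in a convex set, and locates them for flat tori.

**THEOREM 2.3.** (1) *Assume (A1). Let $X$ be convex and $F=X\times K$, where $K$ is convex and compact with $0$ in its interior. Then $\Gamma$ is empty. For every $\gamma$ and every Lipschitz $f\in\mathfrak M$, the difference $V_T-\mu T$ is bounded uniformly in $T$ and in the initial state.*

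(2) *Let $X=\mathbb R^{d_1}/\mathbb Z^{d_1}$ and $Y=\mathbb R^{d_2}/\mathbb Z^{d_2}$, with the constraints $|\dot x|\le1$ and $|\dot y|\le\gamma$. Then*

$$\Gamma\supset\big\{|k|/|l|:k\in\mathbb Z^{d_1}\setminus\{0\},\ l\in\mathbb Z^{d_2}\setminus\{0\}\big\}. \tag{2.1}$$

*If $\gamma\in\Gamma$, then $\gamma^2$ is algebraic of degree at most $\min(d_1,d_2)$. If $\min(d_1,d_2)=1$, equality holds in (2.1).*

**THEOREM 2.4.** *Let $X=Y=\mathbb R^2/\mathbb Z^2$ and*

$$f=4\sin2\pi(x_1-y_1)-\cos2\pi(x_2-y_2).$$

*There is a smooth, strictly convex, centrally symmetric body $K$, arbitrarily close to the unit disc, such that the game with $\dot x\in K$ and $|\dot y|\le1$ satisfies*

$$\liminf_{T\to\infty}\frac{V_T(0,0)}T\le-1,\qquad\limsup_{T\to\infty}\frac{V_T(0,0)}T\ge1.$$

The idea of letting the advantage alternate between time scales comes from the counterexamples of Vigeral [17] and Ziliotto [19]. Here it is realized with constant velocity sets.

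We do not know whether equality always holds in (2.1), or whether the exponent in Theorem 2.1(3) is optimal.

Theorem 2.1 also has a consequence for nonzero-sum games. Consider $N$ players whose systems $(X_i,F_i)$ all satisfy (A1) and (A2) and run at speeds $\gamma_i$. Player $i$ minimizes the time average of $c_i\in C(\prod_jX_j)$. Call $w\in\mathbb R^N$ a *uniform equilibrium cost* if, for each $\epsilon>0$, there are $T_0$ and a strategy profile such that for all $T\ge T_0$:

- the average costs on $[0,T]$ are within $\epsilon$ of $w$;
- no unilateral deviation gives player $i$ an average cost below $w_i-\epsilon$.

**COROLLARY 2.5.** *For almost every $(\gamma_1,\dots,\gamma_N)$ and all continuous $c=(c_1,\dots,c_N)$, there are numbers $\mu_i$ such that, from every initial state, the uniform equilibrium costs form the nonempty set*

$$\Big\{w\in\operatorname{conv}c\Big(\prod\nolimits_jX_j\Big):w_i\le\mu_i\text{ for all }i\Big\}. \tag{2.2}$$

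## 3. Definitions and notations

We use piecewise open-loop strategies (compare [13]). A *strategy* acts at revision times $0=t_0<t_1<\cdots$. At $t_k$, knowing the play on $[0,t_k]$, the player chooses $t_{k+1}$ and his own motion on $[t_k,t_{k+1}]$. We require that $t_k\to\infty$ against every motion of the opponent. A strategy *guarantees* a property if the property holds against every such motion.

Two strategies determine a unique play, constructed from one revision to the next. The revisions cannot accumulate at a finite time. If they did, both arcs would extend to motions on $[0,\infty)$, and one strategy would violate the requirement above. A player may also stop using a strategy at a prescribed time and begin another, chosen according to the history.

When necessary we write $V_T(f,\gamma;x,y)$, and we omit arguments which are fixed. Set

$$\overline V_T=\sup_{X\times Y}V_T,\qquad\underline V_T=\inf_{X\times Y}V_T.$$

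Tori are regarded as smoothly embedded in Euclidean spaces. The letter $C$ denotes constants independent of the horizon and the initial state.

## 4. Preliminary results

The two facts in this section are standard. We prove them because our dynamics have no regularity.

**PROPOSITION 4.1.** *For each $f\in\mathfrak M$, each $T>0$ and each initial state, the game has a value.*

*Proof.* Let $V^+$ be the infimum of the upper bounds on $J_T$ which the first player can guarantee. Let $V^-$ be the supremum of the lower bounds which the second can guarantee. Since two strategies determine a play, $V^-\le V^+$.

Divide $[0,T]$ into intervals of equal length $\tau$. Consider the auxiliary game in which, on each interval, the second player announces his arc and the first then chooses his own. By backward induction it has a value $W_\tau$ and nearly optimal strategies. The second player's strategies in this game are admissible in ours, so $V^-\ge W_\tau$.

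The first player can stand still for time $\tau$ and then execute, one interval late, the motion $\tilde x$ prescribed by his auxiliary strategy. Thus $x(t)=\tilde x(t-\tau)$ for $t\ge\tau$. Shift time by $\tau$ in the integral of $f_1$, and leave the integral of $f_2$ unshifted. In each integrand the velocity then agrees with that of the auxiliary play, and the states differ by $O(\tau)$. Uniform continuity gives $V^+\le W_\tau+o(1)$ as $\tau\to0$. □

Clearly

$$|V_T(f)-V_T(g)|\le T\|f-g\|. \tag{4.1}$$

**PROPOSITION 4.2.** *The limits $\overline\mu=\lim\overline V_T/T$ and $\underline\mu=\lim\underline V_T/T$ exist, and*

$$\underline V_T\le T\underline\mu\le T\overline\mu\le\overline V_T,\qquad T>0. \tag{4.2}$$

*The pair $(f,\gamma)$ is ergodic if and only if $\underline\mu=\overline\mu$. In that case $\mu$ is a uniform value.*

*Proof.* By concatenating nearly optimal strategies we obtain

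$$\overline V_{T+S}\le\overline V_T+\overline V_S,\qquad\underline V_{T+S}\ge\underline V_T+\underline V_S.$$

Also $|V_T|\le T\|f\|$. Fekete's lemma gives the limits and (4.2), and the criterion for ergodicity follows.

In the ergodic case, choose $S$ with $|V_S/S-\mu|<\epsilon/2$ everywhere. On successive intervals of length $S$, let the first player use a nearly optimal strategy for the horizon $S$. He guarantees $J_T\le(\mu+\epsilon/2)T+C$ for all $T$. The second player does likewise. □

## 5. Preliminary lemmas for Theorem 2.1

The first lemma shows that a nearly best initial state for the first player can be found over every position of his opponent.

**LEMMA 5.1.** *For every $y\in Y$ and $T>0$,*

$$\inf_{x\in X}V_T(\gamma;x,y)\le\underline V_T(\gamma)+2D\|f\|/\gamma. \tag{5.1}$$

*Proof.* From any state $(x',y')$, the second player can move to $y$ in a time $s\le D/\gamma$. He then uses a nearly optimal strategy for the horizon $T$. The costs on $[0,T]$ and $[s,s+T]$ differ by at most $2s\|f\|$. Hence

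$$V_T(x',y')\ge\inf_xV_T(x,y)-2s\|f\|.$$

Take the infimum over $(x',y')$. □

For the rest of this section, suppose that there is $L\ge0$ such that

$$|f(x,\kappa v,y,w)-f(x,v,y,w)|\le L(1-\kappa),\qquad\kappa\in[0,1]. \tag{5.2}$$

This holds if $f$ is Lipschitz or independent of $v$.

**LEMMA 5.2.** *For $\kappa\in(0,1)$, $x_0,x_1\in X$ and $y_0\in Y$,*

$$V_T(\gamma;x_0,y_0)\le\kappa^{-1}V_{\kappa T}(\gamma/\kappa;x_1,y_0)+L(1-\kappa)T+\frac{2D\|f\|}{1-\kappa}. \tag{5.3}$$

*Proof.* Let $\alpha$ be a strategy of the first player from $(x_1,y_0)$ in the game with ratio $\gamma/\kappa$. We construct from it a strategy from $(x_0,y_0)$ in the game with ratio $\gamma$.

Given a motion $y$ of the opponent, put $\tilde y(s)=y(s/\kappa)$. Then

$$(\gamma/\kappa)^{-1}\dot{\tilde y}(s)=\gamma^{-1}\dot y(s/\kappa),$$

so $\tilde y$ is a motion for the ratio $\gamma/\kappa$. Let $\tilde x$ be the reply of $\alpha$ to $\tilde y$.

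The first player moves from $x_0$ to $x_1$ and waits there until time $D$. Afterwards he follows

$$x(t)=\tilde x(\sigma(t)),\qquad\sigma(t)=\min\{t-D,\kappa t\}. \tag{5.4}$$

The slopes of $\sigma$ are $1$ and $\kappa$, so this is a motion by (A2).

The rule is also a strategy. If $s_k$ is a revision time of $\alpha$, the player revises at the time $t_k$ with $\sigma(t_k)=s_k$. He then knows $\tilde y$ on $[0,\kappa t_k]$, which contains $[0,s_k]$.

For $t\ge D/(1-\kappa)$ we have $\sigma(t)=\kappa t$. From that time on,

$$x(t)=\tilde x(\kappa t),\qquad y(t)=\tilde y(\kappa t),\qquad\dot x(t)=\kappa\dot{\tilde x}(\kappa t).$$

By (5.2), the running cost at time $t$ then differs by at most $L(1-\kappa)$ from the running cost of $(\tilde x,\tilde y)$ at time $\kappa t$. At earlier times the difference is at most $2\|f\|$. If $\tilde J$ denotes the cost of $(\tilde x,\tilde y)$, it follows that

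$$J_T\le\kappa^{-1}\tilde J_{\kappa T}+L(1-\kappa)T+\frac{2D\|f\|}{1-\kappa}.$$

Taking $\alpha$ nearly optimal proves (5.3). □

**LEMMA 5.3.** *For $\kappa\in(0,1)$,*

$$\overline V_T(\gamma)\le\kappa^{-1}\underline V_{\kappa T}(\gamma/\kappa)+L(1-\kappa)T+2D\|f\|\Big(\frac1{1-\kappa}+\frac1\gamma\Big). \tag{5.5}$$

*Consequently, whenever $\gamma<\gamma'$,*

$$\overline\mu(\gamma)+L\log\gamma\le\underline\mu(\gamma')+L\log\gamma'. \tag{5.6}$$

*Proof.* Take the infimum over $x_1$ in (5.3) and apply Lemma 5.1 with the ratio $\gamma/\kappa$. Taking the supremum over $(x_0,y_0)$ gives (5.5).

Now put $\kappa=\gamma/\gamma'$, divide by $T$, and let $T\to\infty$. Since $1-\kappa\le\log(\gamma'/\gamma)$, we obtain (5.6). □

## 6. Preliminary lemmas for Theorem 2.2

Fix $\gamma\notin\Gamma$. Then $\mu$ is defined on all of $\mathfrak M$. It is monotone and $1$-Lipschitz, and it commutes with the addition of constants.

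**LEMMA 6.1.** *Let $f\in\mathfrak M$. For almost every $\xi$, with $h=f+\sum_n\xi_ng_n$, there is a probability measure $m$ such that*

$$\sup_{g\in\mathcal L}|\mu(h+\delta g)-\mu(h)-\delta m(g)|=o(\delta)\qquad\text{as }\delta\downarrow0. \tag{6.1}$$

*Proof.* The function $\xi\mapsto\mu(f+\sum_n\xi_ng_n)$ is continuous, and it is Lipschitz in its first $N$ variables. By the theorems of Rademacher and Fubini, at almost every $\xi$ it is differentiable in these variables for every $N$.

At such a point the quotients

$$q_\delta(g)=\delta^{-1}\big(\mu(h+\delta g)-\mu(h)\big)$$

converge to a linear functional on the span of the $g_n$. Each $q_\delta$ is monotone and $1$-Lipschitz on $C(X\times Y)$, with $q_\delta(0)=0$ and $q_\delta(1)=1$. Hence the quotients converge on all of $C(X\times Y)$, uniformly on compact subsets, to a positive linear functional of mass one. The set $\mathcal L$ is compact, so (6.1) follows. □

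**LEMMA 6.2.** *A probability measure $m$ is a turnpike for $h\in\mathfrak M$ if and only if (6.1) holds.*

*Proof.* Write $\mu=\mu(h)$. Suppose first that $m$ is a turnpike, and let $g\in\mathcal L$. The strategy in (1.3) guarantees

$$T^{-1}J_T(h+\delta g)\le\mu+\delta m(g)+\delta\epsilon.$$

The strategy in (1.4) guarantees the lower bound $\mu+\delta m(g)-\delta\epsilon$. Together these give (6.1).

Conversely, assume (6.1). Let $\epsilon>0$, and let $\delta$ be so small that the left side of (6.1) is at most $\delta\epsilon$. By (4.1) and the compactness of $\mathcal L$, the convergence of $V_S(h+\delta g)/S$ is uniform in $g\in\mathcal L$. So there is a single $S$ such that, for every $g\in\mathcal L$ and from every state, the first player can guarantee

$$S^{-1}J_S(h+\delta g)\le\mu+\delta m(g)+2\delta\epsilon. \tag{6.2}$$

His strategy here depends on $g$. We now remove this dependence.

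Choose an $\epsilon$-net $\phi_1,\dots,\phi_N$ in $\mathcal L$. Let $J^{(k)}$ denote the cost on the block $[(k-1)S,kS]$. Define vectors $r_k,R_k\in\mathbb R^N$ by

$$r_{k,i}=S^{-1}J^{(k)}(h+\delta\phi_i)-\mu-\delta m(\phi_i)-2\delta\epsilon,\qquad R_k=r_1+\dots+r_k,$$

with $R_0=0$. The vectors $r_k$ are uniformly bounded. Let $R^+$ denote the coordinatewise positive part of $R$.

At the start of block $k$, choose a probability vector $\lambda$ proportional to $R_{k-1}^+$, or any probability vector if $R_{k-1}^+=0$. On this block use the strategy in (6.2) for $g=\sum_i\lambda_i\phi_i$, which belongs to $\mathcal L$. Then $\langle R_{k-1}^+,r_k\rangle\le0$, and therefore

$$|R_k^+|^2\le|R_{k-1}^++r_k|^2\le|R_{k-1}^+|^2+C.$$

Thus $|R_k^+|\le C\sqrt k$ against every motion. For all $i$ and all $T\ge S$, this gives

$$T^{-1}J_T(h)+\delta\big(\nu_T(\phi_i)-m(\phi_i)\big)\le\mu+2\delta\epsilon+CT^{-1/2}.$$

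Since the $\phi_i$ form an $\epsilon$-net, all sufficiently large $T$ satisfy

$$T^{-1}J_T(h)+\delta\rho(\nu_T,m)\le\mu+5\delta\epsilon.$$

This is (1.3) with $5\epsilon$ in place of $\epsilon$. The same construction for the second player, applied to the costs $h-\delta g$, gives (1.4). □

## 7. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Let $f$ satisfy (5.2). By (5.6), the open intervals

$$\big(\underline\mu(f,\gamma)+L\log\gamma,\ \overline\mu(f,\gamma)+L\log\gamma\big),\qquad\gamma>0,$$

are pairwise disjoint. At most countably many of them are nonempty. So $(f,\gamma)$ is ergodic outside a countable set $\Gamma_f$.

Let $\mathfrak D$ consist of the costs for which $f_1$ and $f_2$ are polynomials with rational coefficients. It is countable and dense in $\mathfrak M$, and its elements satisfy (5.2). For fixed $\gamma$, the ergodic costs form a closed set by (4.1). Hence $\Gamma\subset\bigcup_{f\in\mathfrak D}\Gamma_f$, which proves (1). Assertion (2) follows from Proposition 4.2.

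We turn to (3). By (5.6), the function $\overline\mu(\gamma)+L\log\gamma$ is nondecreasing. Thus $\overline\mu$ is differentiable almost everywhere. Fix a point of differentiability $\gamma\notin\Gamma$. For $\kappa\in[1/2,1)$,

$$\overline\mu(\gamma/\kappa)\le\mu+C(1-\kappa),\qquad\overline\mu(\kappa\gamma)\ge\mu-C(1-\kappa).$$

Relations (5.5) and (4.2) give

$$\overline V_T(\gamma)\le\mu T+C(1-\kappa)T+\frac C{1-\kappa}.$$

Next apply (5.5) with the ratio $\kappa\gamma$ and the horizon $T/\kappa$. By (4.2), its left side is at least $(T/\kappa)\overline\mu(\kappa\gamma)$. Therefore

$$\underline V_T(\gamma)\ge\mu T-C(1-\kappa)T-\frac C{1-\kappa}.$$

For $T\ge4$, take $\kappa=1-T^{-1/2}$. For $1\le T\le4$ the estimate is trivial. □

*Proof of Theorem 2.2.* Lemmas 6.1 and 6.2 give a turnpike $m$ for almost every $\xi$. It is unique because (6.1) determines $m(g)$ for all Lipschitz $g$.

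To prove (2), put $\delta_j=2^{-j}$ and $\mu=\mu(h)$. By Definition 1.2 there are an index $j_0$, positive numbers $\epsilon_j\downarrow0$ and constants $C_j$ with the following property. For $j\ge j_0$, the first player can guarantee from any state that

$$J_T-\mu T+\delta_jT\rho(\nu_T,m)\le\delta_j\epsilon_jT+C_j\qquad\text{for all }T>0. \tag{7.1}$$

The second player can guarantee the same inequality with $\mu T-J_T$ in place of $J_T-\mu T$.

Choose times $0=t_{j_0}<t_{j_0+1}<\cdots$ such that, for $j>j_0$,

$$\delta_jt_j\ge j,\qquad(2\|h\|+2)t_{j-1}+C_{j-1}+C_j\le\delta_j\epsilon_{j-1}t_j.$$

Each player starts his $j$th strategy at $t_j$ and uses it until $t_{j+1}$.

Let $T\in[t_j,t_{j+1})$ with $j>j_0$, and put $b(T)=\delta_jT$. Then $b(T)\to\infty$. Split $[0,T]$ at $t_{j-1}$ and $t_j$. Use the trivial bound on the first piece and (7.1) on the other two. Since $\rho(\cdot,m)$ is convex and $\delta_{j-1}=2\delta_j$, the first player guarantees

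$$J_T-\mu T\le b(T)\big(3\epsilon_{j-1}-\rho(\nu_T,m)\big). \tag{7.2}$$

Likewise, the second player guarantees

$$J_T-\mu T\ge b(T)\big(\rho(\nu_T,m)-3\epsilon_{j-1}\big). \tag{7.3}$$

Both strategies therefore secure the long-run average $\mu$. Their joint play satisfies both inequalities. So $\nu_T\to m$ along it, and its cost is $J_T^*=\mu T+o(b(T))$.

After a deviation of the second player, (7.2) gives

$$J_T^*-J_T\ge b(T)\big(\rho(\nu_T,m)-o(1)\big).$$

The upper limit is $+\infty$ unless $\nu_T\to m$. A deviation of the first player is treated by (7.3). □

*Proof of Corollary 2.5.* Consider the zero-sum game with cost $c_i$ between player $i$ and the product of the other systems. The product satisfies (A1), since its members can wait for each other.

Fix the other speeds and rescale time. By Theorem 2.1, this game is ergodic for every continuous $c_i$, except at countably many $\gamma_i$. By (A2), both $\overline\mu$ and $\underline\mu$ are monotone in each speed, so they are Lebesgue measurable functions of the speed vector. Apply Fubini's theorem to a countable dense set of costs. We conclude that, for almost every speed vector, all $N$ games are ergodic for all costs. Let $\mu_i$ be their uniform values.

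Player $i$ can secure $\mu_i+\epsilon$, so every uniform equilibrium cost lies in (2.2). If all players use such strategies at once, their average cost vector lies in the convex hull and is eventually at most $(\mu_i+\epsilon)_i$. By compactness, (2.2) is nonempty.

Let $w$ belong to (2.2). There is an eventually periodic joint motion, resting for long periods at finitely many states, whose average cost is as close to $w$ as desired. The players follow it and check compliance at integer times. If player $i$ is found to have deviated, the others switch to a uniformly nearly optimal strategy against him. Each of them computes it from the motion of player $i$. Since $\mu_i\ge w_i$, this profile has the required properties. □

## 8. Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3(1).* Choose $\lambda>0$ with $\lambda(X-X)\subset K$. Let $\tilde x$ be the motion prescribed by a strategy from $(x_1,y)$. From $(x_0,y)$, the first player can follow

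$$x(t)=e^{-\lambda t}x_0+(1-e^{-\lambda t})\tilde x(t).$$

Indeed, this curve stays in $X$, and

$$\dot x=e^{-\lambda t}\lambda(\tilde x-x_0)+(1-e^{-\lambda t})\dot{\tilde x}\in K.$$

Its position and velocity differ from those of $\tilde x$ by $O(e^{-\lambda t})$. For Lipschitz $f$ we obtain $V_T(x_0,y)\le V_T(x_1,y)+C$.

Lemma 5.1 now gives $\overline V_T-\underline V_T\le C$. By (4.2), the game is ergodic and $|V_T-\mu T|\le C$. Ergodicity for every $f\in\mathfrak M$ follows by density. □

*Proof of Theorem 2.3(2).* Suppose that $\gamma=|k|/|l|$. Then $k\cdot x$ and $l\cdot y$ have the same maximal rate of change. By copying his opponent with a short delay, either player can keep $k\cdot x-l\cdot y$ arbitrarily close to its initial value. For $f=\cos2\pi(k\cdot x-l\cdot y)$ we get $V_T/T=f$. This proves (2.1).

Now let $\gamma\in\Gamma$, and let $f$ be a nonergodic cost. The dynamics are translation invariant, so the functions $V_T/T$ are equicontinuous. By (4.2), they have a nonconstant uniform limit point $u$ as $T\to\infty$. Lift $u$ to $\mathbb R^{d_1+d_2}$, and let $A$ and $B$ be its sets of minimum and maximum points. These sets are closed, disjoint and periodic.

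If $|\eta|\le\gamma t$, the argument of Lemma 5.1 gives

$$V_T(x,y)\ge\min_{|\xi|\le t}V_T(x+\xi,y+\eta)-2t\|f\|.$$

There is a symmetric inequality for the other player. Passing to the limit, we obtain two properties:

(a) if $a\in A$ and $|\eta|\le\gamma t$, then $a+(\xi,\eta)\in A$ for some $|\xi|\le t$;

(b) if $b\in B$ and $|\xi|\le t$, then $b+(\xi,\eta)\in B$ for some $|\eta|\le\gamma t$.

Put $N(\xi,\eta)=|\xi|+|\eta|/\gamma$. Choose $(a,b)\in A\times B$ minimizing $N(a-b)$, and let $r>0$ be the minimum. By (a), we may assume that $a-b=(rv,0)$ with $|v|=1$. Apply (b) with $\xi=rv/2$ and $t=r/2$. By minimality, the resulting pair satisfies

$$a-b=\tfrac r2(v,-\gamma w),\qquad|v|=|w|=1. \tag{8.1}$$

Set $\zeta=(v,\gamma w)$ and let $0<t\le r/2$. By (a), there is $\xi$ with $|\xi|\le t$ and $a+(\xi,\gamma tw)\in A$. Minimality gives

$$|\tfrac r2v+\xi|+\tfrac r2-t\ge r,$$

which forces $\xi=tv$. Hence $a+t\zeta\in A$. In the same way, (b) gives $b+t\zeta\in B$. The translated pair again satisfies (8.1), so $a+t\zeta\in A$ for all $t\ge0$.

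Let $W$ be the smallest rational subspace containing $\zeta$. By Kronecker's theorem, $a+W\subset A$. Thus the restriction of $N$ to $a-b+W$ is minimal at $a-b$. Differentiating there, we find

$$\gamma^2\,v\cdot\xi-(\gamma w)\cdot\eta=0\qquad\text{for all }(\xi,\eta)\in W. \tag{8.2}$$

Let $P_1$ and $P_2$ be the matrices of the forms $|\xi|^2$ and $|\eta|^2$ in a rational basis of $W$. They are rational and positive semidefinite, their sum is positive definite, and their ranks are at most $d_1$ and $d_2$. By (8.2), $\det(\gamma^2P_1-P_2)=0$.

Simultaneous diagonalization shows that the rational polynomial $\det(sP_1-P_2)$ is a nonzero multiple of

$$\prod_i\big(s\lambda_i-(1-\lambda_i)\big),\qquad\lambda_i\in[0,1].$$

Its nonzero roots correspond to the indices with $0<\lambda_i<1$. There are at most $\min(d_1,d_2)$ of these, which proves the bound on the degree of $\gamma^2$.

If $\min(d_1,d_2)=1$, then $\gamma^2$ is rational. The kernel of $\gamma^2P_1-P_2$ then contains a nonzero integer vector $(\xi,\eta)$, and $\gamma|\xi|=|\eta|$. So $\gamma=|k|/|l|$ with $k=|\eta|^2\xi$ and $l=|\xi|^2\eta$. □

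*Proof of Theorem 2.4.* Choose a smooth function $\chi$ supported in $(3/4,5/4)$, with $0\le\chi\le1$ and $\chi(1)=1$. For a small $a>0$, put

$$s_j=2^{-j},\qquad a_j=a2^{-j^2},\qquad\theta(s)=\sum_{j\ge1}(-1)^ja_j\chi(|s|/s_j).$$

The summands have disjoint supports, and $\theta$ is smooth, even and compactly supported. Define

$$H(p)=|p|+|p_1|\theta(p_2/p_1),$$

where the second term is zero for $p_1=0$. On the unit circle, $H\to1$ in $C^\infty$ as $a\to0$. So for small $a$ it is the support function of a body $K$ with the stated properties. Since $K$ is symmetric about the first axis and $H(1,0)=1$, it contains $(\pm1,0)$.

Lift $z=x-y$ to $\mathbb R^2$, with $z(0)=0$. Either player can hold $z_1$ arbitrarily close to its current value by copying the first component of the other's velocity with a short delay.

Put $T_j=(a_ja_{j+1})^{-1/2}$. Then

$$a_{j+1}T_j\to0,\qquad a_jT_j\to\infty. \tag{8.3}$$

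Fix $\sigma\in(0,1/4)$. Choose a smooth function $\psi\ge0$ on $\mathbb R$ with $|\psi'|\le1$ and $\psi'(s)=\operatorname{sign}s$ for $|s|\ge\sigma$.

*Even $j$.* We have $\theta(\pm s_j)=a_j$ and $\theta\ge-a_{j+1}$ on $[-s_j,s_j]$. Set

$$\Phi(z)=z_1+s_j\psi(z_2).$$

At each revision, the first player chooses a velocity in $K$ minimizing the scalar product with $\nabla\Phi(z)$. He revises at intervals of length at most $s_j$. If these intervals are short enough, he guarantees

$$\frac{d\Phi}{dt}\le-H(\nabla\Phi)+|\nabla\Phi|+a_{j+1}\le2a_{j+1}-a_j\mathbf 1_{\{|z_2|\ge\sigma\}}. \tag{8.4}$$

He continues until the first revision at which $z_1\le-1/4$. From then on he holds $z_1$ within $o(1)$ of $-1/4$. Here and below $o(1)$ refers to $j\to\infty$.

Consider the first phase, up to time $T_j$. By (8.3) and (8.4),

$$-1/4-o(1)\le z_1\le\Phi\le o(1),$$

so $\sin2\pi z_1\le o(1)$. Integrating (8.4) shows that the time spent with $|z_2|\ge\sigma$ is $O(1/a_j)=o(T_j)$. For the rest of this phase, $f\le-\cos2\pi\sigma+o(1)$. In the second phase, $f\le-3+o(1)$. Hence

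$$V_{T_j}(0,0)/T_j\le-\cos2\pi\sigma+o(1).$$

*Odd $j$.* Now $\theta(\pm s_j)=-a_j$ and $\theta\le a_{j+1}$ on $[-s_j,s_j]$. The second player uses

$$\Phi(z)=z_1-s_j\psi(z_2-1/2)$$

and the velocity $-\nabla\Phi/|\nabla\Phi|$. With sufficiently frequent revisions he guarantees

$$\frac{d\Phi}{dt}\ge-2a_{j+1}+a_j\mathbf 1_{\{|z_2-1/2|\ge\sigma\}}.$$

He continues until $z_1\ge1/4$, and then holds $z_1$ near $1/4$. In the first phase, up to time $T_j$, we have $-o(1)\le\Phi\le z_1\le1/4+o(1)$. Also $|z_2-1/2|<\sigma$ except for a time $o(T_j)$. In the second phase, $f\ge3-o(1)$. Hence

$$V_{T_j}(0,0)/T_j\ge\cos2\pi\sigma-o(1).$$

Letting $\sigma\to0$ completes the proof. □

## References

[1] O. Alvarez and M. Bardi, *Ergodic problems in differential games*, Ann. Internat. Soc. Dynam. Games, vol. 9, Birkhäuser, Boston, 2007, pp. 131–152.

[2] O. Alvarez and M. Bardi, *Ergodicity, stabilization, and singular perturbations for Bellman–Isaacs equations*, Mem. Amer. Math. Soc. **204** (2010), no. 960.

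[3] M. Bardi, *On differential games with long-time-average cost*, Ann. Internat. Soc. Dynam. Games, vol. 10, Birkhäuser, Boston, 2009, pp. 3–18.

[4] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math. **6** (1956), 1–8.

[5] P. Cardaliaguet, *Ergodicity of Hamilton–Jacobi equations with a noncoercive nonconvex Hamiltonian in $\mathbb R^2/\mathbb Z^2$*, Ann. Inst. H. Poincaré Anal. Non Linéaire **27** (2010), 837–856.

[6] A. Cohen and A. Zitridis, *Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity*, arXiv:2611.31906.

[7] V. Gaitsgory, *Limit Hamilton–Jacobi–Isaacs equations for singularly perturbed zero-sum differential games*, J. Math. Anal. Appl. **202** (1996), 862–899.

[8] A. Hochart, *Unique ergodicity of deterministic zero-sum differential games*, arXiv:1908.03643.

[9] B. R. Hunt, T. Sauer, and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. **27** (1992), 217–238.

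[10] V. Kolokoltsov and W. Yang, *The turnpike theorems for Markov games*, arXiv:1203.6553.

[11] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, New York, 1988.

[12] R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity **9** (1996), 273–310.

[13] L. A. Petrosjan, *Differential Games of Pursuit*, World Scientific, Singapore, 1993.

[14] N. Shimkin and A. Shwartz, *Guaranteed performance regions in Markovian systems with competing decision makers*, IEEE Trans. Automat. Control **38** (1993), 84–95.

[15] M. Struwe, *The existence of surfaces of constant mean curvature with free boundaries*, Acta Math. **160** (1988), 19–64.

[16] J. Sun and J. Yong, *Long-time behavior of zero-sum linear-quadratic stochastic differential games*, arXiv:2406.02089.

[17] G. Vigeral, *A zero-sum stochastic game with compact action sets and no asymptotic value*, Dyn. Games Appl. **3** (2013), 172–186.

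[18] A. J. Zaslavski, *The turnpike property for dynamic discrete time zero-sum games*, Abstr. Appl. Anal. **4** (1999), 21–48.

[19] B. Ziliotto, *Convergence of the solutions of the discounted Hamilton–Jacobi equation: a counterexample*, J. Math. Pures Appl. **128** (2019), 330–338.
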